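# A Corrected Convergence Theorem, with a Short Proof, for a Parametrized Actor-Critic Algorithm for Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Abdulla and Bhatnagar stated that their parametrized actor-critic algorithm for finite-horizon Markov decision processes (FH-MDPs) converges w.p. 1 to a stationary policy parameter, setting aside spurious boundary points. As printed, the statement is false: a smooth example stays away from the boundary and does not even approach the stationary set. We give a short proof of a corrected statement under the original assumptions, which include scalar actions and continuously differentiable data. We read their diminishing perturbation parameter as nonincreasing. On almost every run that stays away from the boundary, some limit point is stationary. All limit points are stationary under a weak Sard condition, and the iterates converge if the stagewise stationary sets are countable. The proof removes the critic by an exact change of variables and uses neither an ODE nor a two-timescale theorem. A separate argument covers boundary runs, with stationarity taken along faces, when the features can represent an interior policy.**

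**Keywords**

Finite horizon Markov decision processes, actor-critic algorithms, stochastic approximation, momentum, almost sure convergence.

## I. Introduction

Linear parametrization allows a policy for an FH-MDP to be stored with a few coefficients per stage. Algorithm 1 of [1] tunes these coefficients by simulation: a critic averages finite-difference gradient estimates, and an actor descends along the average. Theorem 1 of [1] asserts convergence w.p. 1 to a point at which the projected gradient of every stage vanishes. The text preceding it discounts spurious minima on the boundary.

The argument in [1], the only one we know for this algorithm, treats the critic as having equilibrated. It then invokes a constrained Kiefer-Wolfowitz theorem from [2], a bias lemma from [3], and a convergence theorem for a projected ODE. The usual justification for the first step is two-timescale theory [4]; see [5] for a recent martingale treatment.

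**The statement cannot be proved as printed.** The stationary set may be empty. Even with the boundary discounted, the iterates may fail to approach it, because a slow drift at one stage can force an earlier stage to jump between equilibria forever. Section IV proves both facts. We therefore prove the asserted convergence under a nondegeneracy condition, and show that a stationary limit point exists without that condition. Both conclusions concern runs that stay away from the boundary. The other runs are treated separately.

The simplification comes from viewing the critic as a momentum term, which can be absorbed into the iterate. This device is known in optimization [6], [7]. The closest form is in [8], where each gradient receives the total weight that all later updates give it. We check that these weights suit the growing noise in [1], and combine them with a backward induction over stages.

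### A. Outline of article and Notation

Section II contains the main theorem and its complete proof. Section III extends it to the boundary. Section IV gives the counterexamples, and Section V concludes.

The state space $S$ is finite, the stages are $l=0,\dots,T-1$, and the terminal cost is zero. As in the analysis of [1], actions are scalar.

*Assumption 1:* At stage $l$ all states have the same action set $I_l$, a compact interval of positive length. The feature matrix $\Phi_l$, with rows $\phi_l(i)^T$, has full column rank.

*Assumption 2:* The costs $K_l(i,a)$ and transition probabilities $p_l(i,a,j)$ are continuously differentiable in $a$.

A policy $\theta=(\theta_l)_l$ is a point of the box $U=\prod_l I_l^S$. Put $W=\prod_l\operatorname{span}(\Phi_l)$ and $C=W\cap U$. Let $P$ and $\Pi$ be the Euclidean projections onto $U$ and $W$, with stage components $P_l$ and $\Pi_l$. We also write $P_l$ for truncation of a single action to $I_l$.

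With $V_T=0$, define

$$Q_l(\theta,i,a)=K_l(i,a)+\sum_j p_l(i,a,j)V_{l+1}(\theta,j),\qquad V_l(\theta,i)=Q_l(\theta,i,\theta_l(i)),$$

$$J_l(\theta)=\sum_i V_l(\theta,i),\qquad G_l(\theta)=\Pi_l\nabla_lJ_l(\theta),\qquad G=(G_l)_l .$$

Here $\nabla_l$ is the gradient in $\theta_l$. The function $J_l$ is $C^1$ on $U$ and depends only on $\theta_l,\dots,\theta_{T-1}$. Its derivative in $\theta_l(i)$ is $\partial_aQ_l(\theta,i,\theta_l(i))$. Thus $G_l$ is the vector written $\Pi_{\Phi_l}\nabla_lV_l$ in [1]. The stationary sets are

$$Z_l=\{\theta\in C: G_m(\theta)=0\text{ for all }m\ge l\},\qquad Z=Z_0 .$$

## II. FH-MDP Algorithm: Interior Limits

We first note how the proof relates to existing methods.

- The critic is never shown to converge. With critic step $b_k$ and perturbation size $\delta_k$, the standard noise condition would be $\sum_k(b_k/\delta_k)^2<\infty$. This fails for the step sizes used in the experiments of [1], and we do not need it.
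- The momentum analysis of [9] allows finite-difference estimates, but assumes a Lipschitz gradient and momentum bounded away from 1. Here the gradient is only continuous and the momentum tends to 1.
- Subtracting the tail of the noise series is the perturbed-state device of [10]. The weak Sard condition and the level-crossing argument are also standard; see [11]. We prove the forms that we use.

The algorithm is as follows. Write $x_{k,l}=\Phi_l\bar\theta_{k,l}$ and $\theta_k=Px_k$. Initial values are deterministic. In iteration $k$, for $l=T-1,\dots,0$:

- **Critic.** Repeat $L$ times. Draw $i\in S$ and $\Delta\in\{\pm1\}$ uniformly. Simulate two trajectories from state $i$ at stage $l$, with first actions $P_l(\theta_{k,l}(i)\pm\delta_k\Delta)$ and later actions given by $\theta_k$. With $K^\pm$ their total costs, set
$$r_l:=r_l+b_k\Big(|S|\frac{K^+-K^-}{2\delta_k\Delta}\phi_l(i)-r_l\Big).$$
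- **Actor.** Set $x_{k+1,l}:=\Pi_lP_l\big(x_{k,l}-a_k\Phi_l(\Phi_l^T\Phi_l)^{-1}r_l\big)$.

*Assumption 3:* The sequences $a_k,b_k,\delta_k$ are positive and deterministic, $\delta_k$ is nonincreasing with limit zero, and

$$\sum_ka_k=\infty,\qquad\sum_kb_k^2<\infty,\qquad a_k/\delta_k=o(b_k).$$

These requirements all come from [1], once its diminishing $\delta_k$ is read as nonincreasing. They imply its other step-size conditions.

To discount the boundary, let $\mathcal E$ be the event that no limit point of $\theta_k$ lies on the boundary of $U$.

*Theorem 1:* Under Assumptions 1–3, the following hold w.p. 1 on $\mathcal E$.

(a) Some limit point of $\theta_k$ lies in $Z$. In particular, if $\theta_k$ converges, its limit lies in $Z$.

(b) If, for every $l$, the set $J_l(Z_l)$ has empty interior (the weak Sard condition), then $\operatorname{dist}(\theta_k,Z)\to0$.

(c) If, for every $l$, the points of $Z_l$ have only countably many tails $(\theta_l,\dots,\theta_{T-1})$, then $\theta_k$ converges to a point $\theta^*\in Z$.

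**Proof** *Step 1: removing the critic.* This step does not use $\mathcal E$. Discarding finitely many iterations, assume $b_k<1$. Put $\beta_k=1-(1-b_k)^L$, so that $b_k\le\beta_k\le Lb_k$. Let $y_{k,l}$ be the value of $\Phi_l(\Phi_l^T\Phi_l)^{-1}r_l$ at the start of iteration $k$. The algorithm reads

$$y_{k+1}=(1-\beta_k)y_k+\beta_kY_k,\qquad x_{k+1}=x_k-a_ky_{k+1}-\nu_k. \tag{1}$$

Here $\nu_k=\Pi(v_k-Pv_k)$, with $v_k=x_k-a_ky_{k+1}$, is the truncation term. The block $Y_{k,l}$ is a convex combination, with deterministic weights, of the $L$ samples $|S|\frac{K^+-K^-}{2\delta_k\Delta}\Pi_l\mathbf 1_i$, where $\mathbf 1_i$ is the $i$-th unit vector.

The conditional mean of $Y_k$ given the earlier iterations is $g_k=\Pi D_k$, where

$$D_{k,l}(i)=\frac{Q_l(\theta_k,i,P_l(\theta_{k,l}(i)+\delta_k))-Q_l(\theta_k,i,P_l(\theta_{k,l}(i)-\delta_k))}{2\delta_k}.$$

Since $Q_l$ is Lipschitz in $a$, we have $|g_k|\le M$ for a constant $M$. At every coordinate whose perturbations are not truncated, the mean value theorem and uniform continuity give

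$$D_{k,l}(i)=\frac{\partial J_l}{\partial\theta_l(i)}(\theta_k)+o(1). \tag{2}$$

Costs are bounded, so $|Y_k|\le B/\delta_k$ for a constant $B$. By (1) and the monotonicity of $\delta_k$, we may take $B$ so that also $|y_k|,|y_{k+1}|\le B/\delta_k$. In particular $a_ky_{k+1}\to0$.

Define the total future weights of the current critic and of the current sample:

$$\rho_k=\sum_{j\ge k}a_j\prod_{m=k}^{j}(1-\beta_m),\qquad c_k=\beta_k(a_k+\rho_{k+1}).$$

Let $\epsilon_k=\sup_{j\ge k}a_j/(b_j\delta_j)$, which tends to zero. For $j\ge k$ we have $a_j\le\epsilon_k\delta_k\beta_j$. The sum $\sum_{j\ge k}\beta_j\prod_{m=k}^{j-1}(1-\beta_m)$ telescopes to at most 1. Hence

$$\rho_k\le\epsilon_k\delta_k,\qquad 0<c_k\le2L\epsilon_k\delta_kb_k. \tag{3}$$

Also $\rho_k=(1-\beta_k)(a_k+\rho_{k+1})$. This gives $c_k=a_k+\rho_{k+1}-\rho_k$, so $\sum_kc_k=\infty$. Together with (1), it gives the exact identity

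$$x_{k+1}-\rho_{k+1}y_{k+1}=x_k-\rho_ky_k-c_kY_k-\nu_k.$$

By (3), $\rho_ky_k\to0$, and the martingale $\sum_kc_k(Y_k-g_k)$ has increments bounded by a constant times $b_k$. It is therefore bounded in $L^2$ and converges w.p. 1. Put

$$u_k=x_k-\rho_ky_k-\sum_{j\ge k}c_j(Y_j-g_j)\in W.$$

Then, w.p. 1,

$$u_{k+1}=u_k-c_kg_k-\nu_k,\qquad u_k-x_k\to0. \tag{4}$$

The rest of the proof is deterministic.

*Step 2: one descent inequality.* On $\mathcal E$, for all large $k$, we have $x_k=\theta_k$ and $u_k\in C$, and nothing is truncated. By (2) and (4),

$$u_{k+1}=u_k-c_k\big(G(u_k)+o(1)\big).$$

Now $\nabla J_l$ is bounded and uniformly continuous, $\nabla_mJ_l=0$ for $m<l$, and $\langle\nabla_lJ_l,G_l\rangle=|G_l|^2$. The mean value theorem therefore gives, for a constant $B'$,

$$J_l(u_{k+1})-J_l(u_k)\le-c_k\Big(|G_l(u_k)|^2-B'\sum_{m>l}|G_m(u_k)|-o(1)\Big). \tag{5}$$

*Step 3: conclusions.* (a) Let $A_n$ denote the average, with weights $c_k$, over the indices from a fixed large one up to $n$. Since $J_l$ is bounded and $\sum_kc_k=\infty$, Cauchy-Schwarz and the sum of (5) give

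$$\big(A_n|G_l(u_k)|\big)^2\le A_n|G_l(u_k)|^2\le B'\sum_{m>l}A_n|G_m(u_k)|+o(1).$$

By backward induction on $l$, all these averages tend to zero. Hence $\liminf_k\sum_l|G_l(u_k)|=0$, and compactness gives (a).

(b) We show $G_l(u_k)\to0$ by backward induction. Assume this for all $m>l$ and put $f_k=J_l(u_k)$. Then $f_{k+1}-f_k\to0$, and (5) becomes

$$f_{k+1}\le f_k-c_k\big(|G_l(u_k)|^2-o(1)\big). \tag{6}$$

Suppose $f_k$ does not converge. Choose $\alpha\notin J_l(Z_l)$ strictly between its lower and upper limits. Infinitely many $k$ satisfy $f_k\le\alpha<f_{k+1}$. Along these indices $f_k\to\alpha$, and (6) forces $G_l(u_k)\to0$. Any limit point along them lies in $Z_l$ and has $J_l=\alpha$, a contradiction. So $f_k$ converges.

Suppose next that $|G_l(u_k)|>2\sigma>0$ for infinitely many $k$. Since $|u_{j+1}-u_j|\le Mc_j$, uniform continuity gives a $\tau>0$ such that, for large such $k$, $|G_l(u_j)|\ge\sigma$ whenever $j\ge k$ and $c_k+\dots+c_{j-1}\le\tau$. By (6), $f$ falls by at least $\tau\sigma^2/2$ over each such stretch, once $k$ is large. This contradicts its convergence. Thus $G(u_k)\to0$, which gives (b).

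(c) Each $J_l(Z_l)$ is countable, so (b) applies and $\theta_k$ has countably many limit points. Since $\theta_{k+1}-\theta_k\to0$, the limit values of each coordinate form an interval. A countable interval is a single point. □

The algorithm above follows the pseudocode of [1]. The prose there uses the already updated policy $\theta_{k+1}$ at later stages. For that variant, take conditional means stage by stage and put $\theta_{k+1}$ in the first argument of $Q_l$. Since $\theta_{k+1}-\theta_k\to0$, (2) and the proof are unchanged.

## III. FH-MDP Algorithm: Boundary Limits

This section is not needed for Theorem 1. It identifies the boundary points that [1] discounts, by applying the limit-path method of [2] to (4).

For $\theta\in C$, let $W_\theta$ consist of the vectors in $W$ that vanish at every coordinate where $\theta$ is at an endpoint. Let $H(\theta)$ be the orthogonal projection of $G(\theta)$ onto $W_\theta$. Thus $H=G$ at interior points. At any point, $H_l=0$ is necessary for $\theta_l$ to minimize $J_l$ over the feasible parametrized policies of stage $l$, with the later stages fixed. Put

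$$\tilde Z_l=\{\theta\in C:H_m(\theta)=0\text{ for all }m\ge l\}.$$

*Theorem 2:* Let Assumptions 1–3 hold, and let $W$ contain an interior point of $U$. Then statements (a)–(c) of Theorem 1 hold w.p. 1, without restriction to $\mathcal E$, when $Z_l$ and $Z$ are replaced throughout by $\tilde Z_l$ and $\tilde Z_0$.

**Proof** *Feasibility.* Let $U$ contain the ball of radius $R$ about $q\in W$. For $v\in W$ put $d=|v-Pv|$. The point $(Rv+dq)/(R+d)$ lies in $C$, so $\operatorname{dist}(v,C)\le d\operatorname{diam}(U)/R$. If $w$ is the point of $C$ nearest to $v$, then $|\Pi Pv-w|^2\le|v-w|^2-d^2$.

Hence $\Pi P$ contracts the distance to $C$ by a fixed factor less than 1. Since $a_ky_{k+1}\to0$, we get $\operatorname{dist}(x_k,C)\to0$. Consequently $x_k$, $v_k$, $u_k$ and $\theta_{k+1}$ all equal $\theta_k+o(1)$. Their limit points form a compact set $\Omega\subset C$.

*Limit paths.* Put $e_k=u_{k+1}-x_{k+1}$, so that $u_k-c_kg_k=v_k+e_k$. Let $w\in W$ be interior to $U$. For large $k$ the nonexpansive map $\Pi P$ fixes $w-e_k$, and so

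$$|u_{k+1}-w|=|\Pi Pv_k-(w-e_k)|\le|u_k-c_kg_k-w|\le|u_k-w|+Mc_k.$$

Such points $w$ are dense in $C$. Using arbitrarily fine finite nets of them, and writing $t_k=\sum_{j<k}c_j$, we obtain

$$|u_n-u_k|\le M(t_n-t_k)+o(1)\quad\text{as }k\to\infty,\text{ uniformly in }n\ge k. \tag{7}$$

Set $u(t)=u_k$ on $[t_k,t_{k+1})$. By (7) and the Arzelà-Ascoli argument, every sequence of shifts $u(t_k+\cdot)$ with $k\to\infty$ has a locally uniformly convergent subsequence. Its limit is a Lipschitz path $\gamma:[0,\infty)\to\Omega$. Every point of $\Omega$ starts such a limit path.

Let $\gamma$ be differentiable at $t>0$, and let $\Pi'$ be the projection onto $W_{\gamma(t)}$. Near time $t$, far enough along the subsequence, truncation can occur only at coordinates where $\gamma(t)$ is at an endpoint. The map $\Pi'$ annihilates these coordinates. So $\Pi'\nu_k=0$ and, by (2), $\Pi'g_k=\Pi'G(\theta_k)+o(1)$.

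Summing (4) and passing to the limit gives $\Pi'\dot\gamma(t)=-H(\gamma(t))$. A coordinate at an endpoint is at an extremum and has derivative zero, so $\dot\gamma(t)\in W_{\gamma(t)}$. Therefore $\dot\gamma=-H(\gamma)$ almost everywhere.

If $\gamma_m$ is constant for all $m>l$, it follows that $\frac{d}{dt}J_l(\gamma)=-|\dot\gamma_l|^2$ almost everywhere. This proves:

(∗) If $\gamma_m$ is constant for all $m>l$, and $J_l(\gamma(t))\ge J_l(\gamma(0))$ for some $t>0$, then $\gamma_l$ is constant on $[0,t]$ and $H_l(\gamma(0))=0$.

*Conclusions.* (a) Choose $\theta\in\Omega$ minimizing $(J_{T-1},\dots,J_0)$ lexicographically, and a limit path starting at $\theta$. Applying (∗) for $l=T-1,\dots,0$ shows that the path is constant and that $H(\theta)=0$.

(b) Assume inductively that, for $m>l$, $H_m=0$ on $\Omega$ and $\gamma_m$ is constant on every limit path. Suppose $J_l(\theta_k)$ does not converge. Choose $\alpha<\alpha'$ strictly between its lower and upper limits, with $\alpha\notin J_l(\tilde Z_l)$.

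Consider the infinitely many passages from a value at most $\alpha$ to a value at least $\alpha'$, each started at its last index with value at most $\alpha$. By (7), their durations are eventually bounded below. They therefore yield a limit path with $J_l(\gamma(0))=\alpha\le J_l(\gamma(t))$ for some $t>0$. By (∗), $\gamma(0)\in\tilde Z_l$, a contradiction.

Hence $J_l$ is constant on $\Omega$, and (∗) completes the induction. Part (c) follows as in Theorem 1. □

## IV. Counterexamples

Both examples satisfy Assumptions 1–3 and have $L=1$. We use Kolmogorov's maximal inequality: for a martingale starting at zero, the probability that its modulus ever reaches $\lambda$ is at most its total variance divided by $\lambda^2$.

### A. A spurious limit on the boundary

Take $T=1$, $S=\{1,2\}$, $\Phi_0=(1,2)^T$, $I_0=[1,4]$, $K_0(1,a)=-3a$ and $K_0(2,a)=a$. Then $C=\{(s,2s):1\le s\le2\}$ and $J_0(s,2s)=-s$. The vector $G$ is a nonzero constant, so the limit set named in [1] is empty.

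The algorithm can even converge to the maximizer of the cost. Take $a_k\le1/4$, $\delta_k\le1/2$, $\sum_kb_k^2\le1/400$, and start from $\bar\theta=1$, $r=1/2$. Write $r_k$ for the critic at the start of iteration $k$. As long as the critic stays in $(0,1)$, induction gives $\bar\theta_k\in[4/5,1]$ and

$$1-\bar\theta_{k+1}=\tfrac45\big(1-\bar\theta_k+a_kr_{k+1}/5\big).$$

During this time the difference quotient at state 1 is halved by truncation. The critic samples are thus $-3$ and $4$ with equal probability, that is, $1/2+\zeta_k$ with $\zeta_k=\pm7/2$.

Summation by parts gives $|r_k-1/2|\le2\sup_n|\sum_{j\le n}b_j\zeta_j|$. By the maximal inequality, with probability at least $1/2$ the critic stays in $(0,1)$ forever. Then $\theta_k\to(1,2)$, the strict maximizer of $J_0$ on $C$. So the condition $H=0$ in Theorem 2 cannot be strengthened to the Karush-Kuhn-Tucker conditions.

### B. Failure in the interior

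We construct $C^\infty$ data for which, with probability at least $1/2$, the event $\mathcal E$ occurs, $\theta_k$ does not converge, and $G(\theta_k)\not\to0$. Thus the added hypotheses in Theorem 1(b) and (c) cannot simply be dropped. The mechanism is hysteresis driven by finite-difference bias. For general results on bias in gradient search, see [12].

*The model.* Take $T=3$, $S=\{-1,1\}$, $\Phi_l=(1,1)^T$ and $I_l=[-1,1]$. We identify multiples of $(1,1)^T$ with scalars. For $j\ge1$ put $d_j=4^{-j-1}$ and $\eta_j=(-1)^je^{-1/d_j}$.

Let $h(a)=\sum_j2d_j\eta_j\chi(a/d_j)$, where $\chi$ is a smooth bump supported in $(1/2,2)$ and equal to 1 on $[3/4,5/4]$. Then $h$ is $C^\infty$ and vanishes for $a\le0$. Set $p_l(i,a,i')=(1+i'a)/2$ and

$$K_0(i,a)=a^4-a^2/2,\qquad K_1(i,a)=ia,\qquad K_2(i,a)=ia+a^2/2+h(a).$$

Direct computation gives $G_0=\theta_1-\psi(\theta_0)$, where $\psi(a)=a-4a^3$. If $\delta_k=d_j$, $|\theta_{k,2}|\le d_j/4$ and nothing is truncated, it also gives

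$$g_{k,2}=\theta_{k,2}+\eta_j,\qquad g_{k,1}=\theta_{k,2},\qquad g_{k,0}=\theta_{k,1}-\psi(\theta_{k,0})+4\delta_k^2\theta_{k,0}. \tag{8}$$

*The step sizes.* Start actor and critic at zero at a large index $k_0$, with $a_k=1/k$ and $b_k=k^{-2/3}$. The weights $\rho_k,c_k$ do not depend on $\delta_k$. They satisfy $\rho_k\le\sup_{j\ge k}a_j/b_j=k^{-1/3}$ and $c_k\le2/k$.

Divide the indices into phases $j=1,2,\dots$, starting from $s_{k_0}=0$. In phase $j$ put $\delta_k=d_j$ and $s_{k+1}=s_k+c_k\eta_j$. End the phase as soon as $(-1)^js\ge1/2$. Then $|s_k|\le0.51$.

The weights $c_k$ in phase $j$ sum to at least $e^{1/d_j}/2$. Hence $\log k\ge e^{1/d_j}/4$ throughout phase $j+1$. For $k_0\ge16^{10}$ this gives $\delta_k\ge k^{-1/10}$ for all $k\ge k_0$, so Assumption 3 holds.

*A good event.* Put $\epsilon=1/100$. We have $|\rho_ky_k|=O(k^{-2/15}\delta_k)$. The martingale $\sum_kc_k(Y_k-g_k)/\delta_k$ has total variance $O(\sum_{k\ge k_0}k^{-8/5})$. For large $k_0$, the maximal inequality and summation by parts therefore show that, with probability at least $1/2$,

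$$|u_{k,l}-x_{k,l}|\le\epsilon\delta_k\quad\text{for all }k,l.$$

We work on this event, taking $k_0$ so large that also $a_k|y_{k+1}|\le\epsilon$ and $c_k|g_k|\le\epsilon$.

*The iterates stay inside.* We prove by induction on $k$ that

$$|\theta_{k,2}|\le\delta_k/4,\qquad|\theta_{k,1}|\le0.6,\qquad|\theta_{k,0}|\le0.8.$$

While these bounds hold, nothing is truncated and (8) applies.

- *Stage 2.* In phase $j$, $|u_{k+1,2}|\le(1-c_k)|u_{k,2}|+2\epsilon d_jc_k$. A phase begun with $|u_{k,2}|\le12\epsilon d_j$ keeps this bound. By its length, it ends with $|u_{k,2}|\le3\epsilon d_j=12\epsilon d_{j+1}$. Thus $|\theta_{k,2}|\le13\epsilon\delta_k$.
- *Stage 1.* By (4) and (8), $u_{k,1}-u_{k,2}=s_k+\kappa$, where $\kappa$ does not depend on $k$ and $|\kappa|\le2\epsilon d_1$. Thus $|\theta_{k,1}|\le0.6$, and $\theta_{k,1}=s_k+\kappa+O(\delta_k)$.
- *Stage 0.* If $|\theta_{k,0}|\ge3/4$, then $g_{k,0}$ has the sign of $\theta_{k,0}$, since $|\psi|\ge15/16$ there. Steps have size at most $\epsilon$, so $|u_{k,0}|\le0.78$ and $|\theta_{k,0}|\le0.8$.

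Hence $\mathcal E$ occurs, and $\theta_{k,1}$ oscillates with $s_k$.

*The gradient does not vanish.* Suppose $G_0(\theta_k)\to0$. Then $s_k+\kappa=\psi(\theta_{k,0})+o(1)$. In a late odd phase, $s_k$ decreases from at least $1/2$ to at most $-1/2$. We have $\psi<1/5$ on $[-1/4,1]$ and $\psi>-1/5$ on $[-1,1/4]$. So $\theta_{k,0}$ starts the phase below $-1/4$ and ends it above $1/4$.

Its steps tend to zero, so it passes within $o(1)$ of $-1/4$ and later within $o(1)$ of $1/4$. Since $\psi(\pm1/4)=\pm3/16$, the sequence $s_k$ rises by $3/8-o(1)$ between these two times. But $s_k$ decreases throughout the phase, a contradiction.

## V. Conclusions

The critic of [1] can be removed exactly, leaving a single gradient recursion with step sizes $c_k$. Away from the boundary, the one inequality (5) then yields a stationary limit point. It yields convergence to the stationary set under the weak Sard condition, and to a point under countability. When the features represent an interior policy, the same results hold at the boundary with stationarity along faces. The examples show that the printed theorem needs both a nondegeneracy condition and a qualification at the boundary. We have not treated Algorithms 2 and 3 of [1], for which no convergence theorem is stated there.
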